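# The optimal solution set of a standard-form interval linear program: an exact decomposition and ETH-tight bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the set of all optimal solutions of a linear program whose coefficients, including those of the matrix, vary independently in intervals. The program has $m$ equations and $n$ non-negative variables, and $N=m+n$. We give an exact decomposition of the optimal set based on spanning trees. For rational data, and up to a factor polynomial in the input length, it decides emptiness and boundedness and computes the exact interval hull in time $N^{O(N)}$. It decides convexity, closedness and the containment of a given box in time $N^{O(N^2)}$. Under the Exponential Time Hypothesis (ETH), all six bounds are optimal up to the constant in the exponent. Without any hypothesis, we show that the largest possible number of connected components of the optimal set is $N^{\Theta(N)}$, and that the largest possible sum of its Betti numbers is $N^{\Theta(N^2)}$.

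**Keywords** Interval linear programming · Optimal solution set · Decomposition methods · Topological properties · Exponential Time Hypothesis

## 1 Introduction

When the coefficients of a linear program are known only within tolerances, it is natural to ask which decisions can turn out to be optimal. Interval linear programming lets each coefficient range independently over an interval and collects the optima of all resulting programs in one set. Describing this set is a central problem of the field [10]. The corresponding problem for feasible solutions was solved by Oettli and Prager [15], whose theorem gives a convex polyhedron in each orthant. Optimality is harder, because the same uncertain matrix occurs in both the primal and the dual constraints.

Garajová and Hladík [6] investigated closedness, convexity, connectedness and boundedness of the optimal set. For a fixed matrix, they proved that it is a connected union of at most $2^n$ polyhedra, which their decomposition by complementarity finds exactly. They also proved that computing its interval hull is NP-hard. For an interval matrix, both their method and the older orthant decomposition give only outer approximations. They asked for stronger results on polyhedrality and closedness, and for tight enclosures in the general case.

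Related work shows that testing non-emptiness of the optimal set is NP-hard [7], as is optimizing a linear function over it [14]. Rada, Hladík and Garajová [16] proved that testing a single point is NP-hard and can be done by solving $2^m$ linear systems. Boveroux et al. [4] proved NP-completeness results for optimal values when the matrix depends on one parameter. These results leave open whether $2^{O(N)}$ subproblems suffice to handle the whole optimal set. Applying quantifier elimination directly to the optimality conditions takes time exponential in the number $mn$ of matrix entries.

We determine the order of the exponent for programs with equations and non-negative variables. The results are listed in Table 1.

**Table 1** Main results. Running times are for rational data and omit a factor polynomial in the input length.

| Problem or quantity | Upper bound | Worst-case lower bound |
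|---|---|---|
| Emptiness, boundedness, interval hull | $N^{O(N)}$ | no $N^{o(N)}$ algorithm, under ETH |
| Convexity, closedness, containing a given box | $N^{O(N^2)}$ | no $N^{o(N^2)}$ algorithm, under ETH |
| Number of connected components | $N^{O(N)}$ | $N^{\Omega(N)}$ |
| Sum of Betti numbers | $N^{O(N^2)}$ | $N^{\Omega(N^2)}$ |

Thus decomposition by complementarity has an exact extension to interval matrices, but under ETH no exact extension runs in time $2^{O(N)}$. Under the same hypothesis, testing convexity or closedness takes longer than solving all $2^{mn+m+n}$ programs whose coefficients are interval endpoints.

Several of our tools have known ancestors. Multiplying equations by the unknowns underlies the quadratic descriptions of symmetric solution sets [2, 9], and a similar substitution is used in [16]. Lemma 3 is a form of the spanning tree optimality condition for network flows [1]. Forcing discrete values by comparison with a parabola follows Matsui [13]. Lemma 5 is a many-fold version of the sawtooth approximation of the square function [3, 20]. Grouping bits into digits is standard in lower bounds of this kind [12]. The main new point in our lower bounds is that an interval matrix with $O(N)$ rows and columns can carry $N^2$ auxiliary variables, provided that only their row and column sums are used.

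Section 2 fixes the notation and states the results we quote. Section 3 presents the decomposition, the upper bounds and a construction of programs with a prescribed optimal set. Section 4 proves the lower bounds for topological and geometric properties, and Section 5 proves those for outer and inner approximations. Section 6 concludes the paper.

## 2 Interval linear programming

An *interval matrix* is a set $\mathbf A=\{A:\underline A\le A\le\overline A\}$, with center $A_c$ and radius $A_\Delta$. Interval vectors, also called *boxes*, are defined in the same way. Intervals may be degenerate. The vector of ones is denoted by $e$.

Given an $m\times n$ interval matrix $\mathbf A$ and interval vectors $\mathbf b,\mathbf c$, an *interval linear program* (ILP) is the family of programs

$$\text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0 \tag{1}$$

with $A\in\mathbf A$, $b\in\mathbf b$, $c\in\mathbf c$. Each member is a *scenario*. The *size* of the ILP is $N=m+n$. In algorithmic statements, all endpoints are rational and $L$ is the bit length of the input. Inequalities in our constructions are understood to be converted to form (1) by slack variables.

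The *optimal solution set* $\mathcal S$ consists of the points that are optimal in at least one scenario. Its *interval hull* is given by the infima and suprema of the coordinates over $\mathcal S$. The empty set counts as bounded and connected. By duality, $x\in\mathcal S$ if and only if

$$Ax=b,\quad x\ge0,\quad A^Ty\le c,\quad x^T(c-A^Ty)=0 \tag{2}$$

holds for some $y$ and some scenario. We then call $(x,y)$ an *optimal pair*.

We use two results from real algebraic geometry.

**Lemma 1** ([17, Theorems 1.1 and 1.2]) *Consider a prenex formula over the reals with $\ell$ free variables and at most two quantifier blocks, of sizes $k_1,k_2$. Put $k_2=1$ if there is only one block. Let the quantifier-free part be a Boolean function of the signs of at most $s\ge2$ integer polynomials, of degree at most $d\ge2$ and with coefficients of at most $L$ bits. Put $R=(sd)^{Ck_1k_2}$ for a suitable absolute constant $C$.*

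*With $L^{O(1)}R^{\ell+1}$ bit operations and $R^{\ell+1}$ evaluations of the Boolean function, one can decide the formula if $\ell=0$, and otherwise compute an equivalent disjunction of at most $R^{\ell+1}$ conjunctions. Each conjunction has at most $R$ sign conditions on integer polynomials of degree at most $R$, with coefficients of at most $(L+\ell)R$ bits.*

**Lemma 2** ([5]) *If a subset of $\mathbb R^k$ is defined by a quantifier-free formula with at most $s\ge2$ polynomials of degree at most $d$, then the sum of its Betti numbers is at most $(sd)^{O(k)}$. In particular, this bounds its number of connected components.*

The *Exponential Time Hypothesis* asserts that, for some $\varepsilon>0$, 3-SAT with $r$ variables cannot be solved in time $O(2^{\varepsilon r})$. By the sparsification lemma [11], it excludes time $2^{o(r)}$ even when $r$ counts both variables and clauses. The textbook reduction to Subset Sum produces $O(r)$ items. Hence ETH also excludes time $2^{o(r)}L^{O(1)}$ for Subset Sum with $r$ items.

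Standard facts on linear programming, including the transposition theorems, can be found in [19].

## 3 Describing the optimal solution set

With an interval matrix, finitely many linear systems do not suffice to describe $\mathcal S$.

**Example 1** Consider the program

$$\text{minimize } x_3-x_4\quad\text{subject to } [1,2]x_1=x_3,\ \ [1,2]x_2=x_4,\ \ x_1-x_2=1,\ \ x\ge0 .$$

If the uncertain coefficients are $\alpha$ and $\alpha'$, the objective equals $\alpha+(\alpha-\alpha')x_2$. Therefore

$$\mathcal S=\{(\lambda+1,\ \lambda,\ \alpha(\lambda+1),\ \alpha\lambda):\lambda\ge0,\ 1\le\alpha\le2\}.$$

This is a two-dimensional piece of a hyperbolic paraboloid.

### 3.1 Decomposition by spanning trees

Let $G$ be a connected directed graph without loops, with arcs numbered $1,2,\dots$. Connectedness and spanning trees refer to the underlying undirected graph. A *circulation* assigns real numbers to the arcs so that inflow equals outflow at every node.

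For a spanning tree $T$ and an arc $a\notin T$, traverse the cycle of $T+a$ in the direction of $a$. Call $a$ *low* if the arc with the smallest number on this cycle is traversed forwards, and *high* otherwise. Given bounds $l\le u$ on the arcs, let $z(T)$ be the unique circulation equal to $l_a$ on low arcs and to $u_a$ on high arcs. Its values on $T$ are signed sums of the bounds, with signs depending only on $G$ and $T$.

**Lemma 3** *A circulation $z$ with $l\le z\le u$ exists if and only if some spanning tree $T$ satisfies*

$$l_a\le z(T)_a\le u_a\qquad\text{for all }a\in T. \tag{3}$$

**Proof** Sufficiency is clear. For necessity, let $z$ minimize $\sum_a2^{-a}z_a$ among the feasible circulations. For node potentials $\pi$ vanishing at a fixed node, put $r_a=2^{-a}+\pi_{\mathrm{tail}(a)}-\pi_{\mathrm{head}(a)}$. By duality, the function $\sum_a\min(l_ar_a,u_ar_a)$ attains a maximum in $\pi$, equal to the cost of $z$.

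This function is affine on each closed cell of the arrangement of the hyperplanes $r_a=0$. The cells contain no line, because $G$ is connected. Hence the maximum is attained at a vertex of the arrangement, where the arcs with $r_a=0$ contain a spanning tree $T$. For $a\notin T$, the value $r_a$ is then the signed cost of the cycle of $T+a$. It is positive for low arcs and negative for high arcs. Complementary slackness gives $z=z(T)$. ∎

A polynomial $h(x,y)$ is *biaffine* if it is affine in $x$ for fixed $y$ and affine in $y$ for fixed $x$.

**Theorem 1** *The set of optimal pairs of an ILP of size $N$ is the union of the solution sets of at most $3^N(N+1)^{N-1}$ systems. Each system has at most $3N$ conditions of the form $h=0$, $h\ge0$ or $h>0$, with $h$ biaffine. The systems can be listed in time $N^{O(N)}L^{O(1)}$.*

**Proof** Fix $s\in\{-1,0,1\}^m$ and $J\subseteq\{1,\dots,n\}$, put $I=\{i:s_i\ne0\}$, and consider the pairs satisfying

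$$\operatorname{sgn}y=s,\qquad x_j>0\ \ (j\in J),\qquad x_j=0\ \ (j\notin J). \tag{4}$$

For these pairs, $A_{ij}$ affects the primal constraints only if $j\in J$, and the dual constraints only if $i\in I$. So (2) splits into three groups of conditions with no coefficient in common.

The first group consists of the primal equations with $i\notin I$, and the second of the dual inequalities with $j\notin J$. They hold for some choice of coefficients exactly when

$$(\underline Ax)_i\le\overline b_i,\quad(\overline Ax)_i\ge\underline b_i\quad(i\notin I),\qquad \big(A_c^Ty-A_\Delta^T\operatorname{diag}(s)y\big)_j\le\overline c_j\quad(j\notin J). \tag{5}$$

The third group consists of $(Ax)_i=b_i$ for $i\in I$ and $(A^Ty)_j=c_j$ for $j\in J$. Multiply these equations by the non-zero numbers $y_i$ and $x_j$, respectively. Let $G$ have a root $0$, a row node for each $i\in I$ and a column node for each $j\in J$, with all arcs $(0,i)$, $(i,j)$ and $(j,0)$. The multiplied equations say precisely that the values

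$$z_{0i}=y_ib_i,\qquad z_{ij}=y_iA_{ij}x_j,\qquad z_{j0}=c_jx_j$$

form a circulation. Conservation at the root follows from conservation at the other nodes.

As the coefficients vary, these values range independently over the intervals with endpoints

$$(b_c)_iy_i\pm(b_\Delta)_is_iy_i,\qquad\big((A_c)_{ij}y_i\pm(A_\Delta)_{ij}s_iy_i\big)x_j,\qquad(c_c)_jx_j\pm(c_\Delta)_jx_j .$$

The endpoints are biaffine. By Lemma 3, the third group is satisfiable exactly when (3) holds for some spanning tree $T$.

For each triple $(s,J,T)$, take the system formed by (3), (4) and (5). It has

$$2(|I|+|J|)+N+2(m-|I|)+(n-|J|)\le3N$$

conditions. There are at most $3^N$ pairs $(s,J)$, and by Cayley's formula each has at most $(N+1)^{N-1}$ trees. ∎

The dual variables can now be eliminated by linear algebra.

**Corollary 1** *In time $N^{O(N)}L^{O(1)}$ one can compute $N^{O(N)}$ polynomials in $x$, of degree at most $m+1$, whose signs determine whether $x\in\mathcal S$. Given the signs, membership can be decided in time $N^{O(N)}$.*

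**Proof** For fixed $x$, each system of Theorem 1 is linear in $y$. Homogenize it with a variable $y_0>0$. The resulting matrix $H(x)$ has at most $3N+1$ rows and $m+1$ columns, and its entries are affine in $x$.

By Motzkin's transposition theorem, the system is unsolvable exactly when $\lambda^TH(x)=0$ for some $\lambda$ that is non-negative on all inequality rows and positive on some strict row. Every vector in a linear subspace is a sum of vectors of minimal support in that subspace which conform to it in sign [18]. We may therefore assume that $\lambda$ has minimal support. By Cramer's rule, the supports and sign patterns of such vectors can be read from the signs of the minors of $H(x)$. It suffices to take all $2^{O(N)}$ minors for each system. ∎

### 3.2 Upper bounds

**Theorem 2** *Consider an ILP of size $N$.*

1. *The set $\mathcal S$ has at most $N^{O(N)}$ connected components. In time $N^{O(N)}L^{O(1)}$ one can decide whether it is empty, decide whether it is bounded, and compute its interval hull exactly, with finite endpoints given as real algebraic numbers.*
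2. *The sum of the Betti numbers of $\mathcal S$ is at most $N^{O(N^2)}$. In time $N^{O(N^2)}L^{O(1)}$ one can decide whether it is convex, whether it is closed, and whether it contains a given box.*

**Proof** 1. By Lemma 2, each system of Theorem 1 defines a set with $N^{O(N)}$ components. The set $\mathcal S$ is the union of the projections of these $N^{O(N)}$ sets, which gives the first bound.

For each system and each $j$, use Lemma 1 to eliminate all variables except $x_j$. Here $\ell=1$ and $R=N^{O(N)}$. This describes the projection of $\mathcal S$ to the $j$th axis by $N^{O(N)}$ univariate polynomials of degree $N^{O(N)}$. Their real roots can be isolated and ordered in time polynomial in the length of this description. We obtain the projection as an explicit union of points and intervals.

2. The bound on Betti numbers follows from Corollary 1 and Lemma 2. The statements that $\mathcal S$ is not convex, and that some point of a given box lies outside $\mathcal S$, are existential sentences in at most $2n+1$ variables. By Corollary 1, they involve $N^{O(N)}$ polynomials of degree $O(N)$. Lemma 1 decides them in the stated time.

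The set $\mathcal S$ is closed exactly when it contains the closure of the projection of each system $\Sigma$ of Theorem 1. This closure is defined by

$$\forall\varepsilon\ \exists x',y:\quad\varepsilon\le0\ \vee\ \big(\Sigma(x',y)\wedge\|x-x'\|^2<\varepsilon\big).$$

Apply Lemma 1 with $k_1=1$, $k_2=N$ and $\ell=n$. It writes the closure as a union of $N^{O(N^2)}$ sets, each defined by $N^{O(N)}$ polynomials of degree $N^{O(N)}$. Whether one such set meets the complement of $\mathcal S$ is an existential sentence in $n$ variables. By Corollary 1 and Lemma 1, each of these sentences is decided in time $N^{O(N^2)}L^{O(1)}$. ∎

### 3.3 Programs with a prescribed optimal set

All our lower bounds use the following intermediate language.

A *model* has a parameter vector $g\in[0,1]^p$ and three kinds of unknowns:

- binary unknowns $\sigma_i\in\{0,1\}$;
- real unknowns $u_i\in[0,1]$;
- a matrix $Z$ with one row for each $u_i$, subject to $0\le Z_{ij}\le\Delta_{ij}u_i$, where the rational *capacities* $\Delta_{ij}\ge0$ are given.

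The *terms* of the model are the $\sigma_i$, the $u_i$, the row sums and column sums of $Z$, and the products $g_iu_j$. We put $u_0=1$, so that $g_i=g_iu_0$ is a product. The constraints of the model are finitely many inequalities $f_l\ge0$, where each $f_l$ is an affine function of the terms with rational coefficients. An equation stands for two inequalities, and unspecified capacities are zero.

The *size* of a model is the total number of parameters, unknowns $\sigma_i$ and $u_i$, columns of $Z$, inequalities, and distinct products used. The individual entries of $Z$ are not counted. Define

$$\varphi(g)=\max_{\sigma,u,Z}\ \min_l f_l .$$

The model is *solvable at* $g$ if $\varphi(g)\ge0$.

**Theorem 3** *Given a model and a rational $\delta>0$, one can construct in polynomial time an ILP whose size is linear in the size of the model and whose optimal set, apart from two slack variables, is*

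$$\mathcal S=\{(0,\ te,\ tg,\ t):t\ge1,\ g\in X\}. \tag{6}$$

*Here $X$ is a relatively open subset of $[0,1]^p$ satisfying*

$$\{g:\varphi(g)\ge0\}\subseteq X\subseteq\{g:\varphi(g)>-\delta\}.$$

*On $\mathcal S$, the slack variables equal $0$ and $t-1$.*

**Proof** We first express the model as an interval system. Build an interval matrix $\mathbf M$ with the following rows. A *private* column is used by one row only, and all unlisted entries are zero.

- The row of $u_i$ has entries $[0,\Delta_{ij}]$ in shared columns corresponding to the columns of $Z$, and the entry $[-\sum_j\Delta_{ij},0]$ in a private column.
- The row of $\sigma_i$ has the entry $[-1,1]$ in each of two private columns.
- The row of a product $g_iu_j$ has the entry $[0,1]$ in a private column.

We require of $M\in\mathbf M$ that the row of $g_iu_j$ sums to $g_i$ and that all other rows sum to zero. Write this as $Me=Rg$, where $R$ is a fixed 0–1 matrix. Let $\alpha_i$ be the first private entry in the row of $\sigma_i$.

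Let $y$ have one component for each row, denoted by $y_i$, $y_i'$ and $y_{ij}$ for the three kinds of rows. Put $y_0=1$. Obtain $\tilde f_l$ from $f_l$ by the substitutions

$$u_i\mapsto y_i,\qquad Z_{ij}\mapsto M_{ij}y_i,\qquad\sigma_i\mapsto(1+y_i')/2,\qquad g_iu_j\mapsto g_iy_{ij}.$$

If $Me=Rg$, the column sums of the substituted matrix $Z$, the negatives of its row sums, and the numbers $g_iy_{ij}$ and $\alpha_iy_i'$ are all components of $M^Ty$. Hence, for given $\theta,\eta\ge0$, the system

$$\tilde f_l\ge-\theta,\qquad0\le y_i\le1,\qquad|y_{ij}-y_j|\le\eta,\qquad|y_i'|\le1,\qquad\alpha_iy_i'\ge1-\eta$$

can be written as

$$(P+QM^T)y+d\ge0, \tag{7}$$

where $P,Q,d$ do not depend on $M$ or $g$.

A solution of the model at $g$ gives a solution of $Me=Rg$ and (7) with $\theta=\eta=0$. Indeed, take $y_i=u_i$, $y_{ij}=u_j$, $\alpha_i=y_i'=2\sigma_i-1$ and $M_{ij}=Z_{ij}/u_i$, with $M_{ij}=0$ if $u_i=0$. The remaining entries of $M$ are determined by the row sums.

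Conversely, suppose that $Me=Rg$ and (7) hold with $\eta<1$. Put $u_i=y_i$, $Z_{ij}=M_{ij}y_i$ and $\sigma_i=(1+\operatorname{sgn}y_i')/2$. Each term differs from its substitute by at most $\eta$. Therefore

$$f_l\ge\tilde f_l-\Lambda\eta, \tag{8}$$

where $\Lambda\ge1$ bounds the sum of the absolute values of the coefficients of each $f_l$.

Now take $\theta=\delta/2$ and $\eta=\min\{1/2,\delta/(2\Lambda)\}$. Let $X$ be the set of $g\in[0,1]^p$ for which some $M\in\mathbf M$ with $Me=Rg$ and some $y$ satisfy all inequalities of (7) strictly.

If $\varphi(g)\ge0$, take the solution constructed above and move each $y_i$ slightly into $(0,1)$ and each $y_i'$ slightly into $(-1,1)$. This shows $g\in X$. If $g\in X$, then (8) gives $\varphi(g)>-\delta$. A small change of $g$ requires only a small change in the product rows of $M$, so $X$ is relatively open.

With $\mathbf g=[0,1]^p$, consider the ILP

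$$\begin{aligned}\text{minimize }\ &-e^T\mu\\ \text{subject to }\ &v=te+Q^T\mu,\quad\mathbf Mv+P^T\mu=Rw,\quad w=\mathbf gt,\\ &d^T\mu\le0,\quad t\ge1,\quad\mu,v,w\ge0.\end{aligned} \tag{9}$$

Each interval coefficient occurs once, and the size is as claimed. In a scenario $(M,g)$, eliminating $v$ and $w$ turns the equations into

$$t(Me-Rg)+(P+QM^T)^T\mu=0 .$$

Doubling a feasible point $(\mu,v,w,t)$ preserves feasibility. So every optimal point has $\mu=0$, and hence $v=te$, $w=tg$ and $Me=Rg$.

Suppose that $Me=Rg$. A vector $\mu\ge0$ extends to a feasible point exactly when $(P+QM^T)^T\mu=0$ and $d^T\mu\le0$, since $v\ge0$ holds for large $t$. Thus the points $(0,te,tg,t)$ with $t\ge1$ are optimal exactly when no such $\mu\ne0$ exists. By the transposition theorem for strict inequalities, this is equivalent to strict solvability of (7). This proves (6). ∎

The set (6) is homeomorphic to $X\times[1,\infty)$, and its section $t=1$ is an affine copy of $X$.

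## 4 Properties of the optimal solution set

### 4.1 Connectedness and boundedness

A model of size $O(p)$ has only $O(p)$ binary unknowns. Nevertheless, it can make $p$ independent choices, each among $p$ values.

**Lemma 4** *Let $p\ge2$. For $i=1,\dots,p$, let $\Xi_i=\{\xi_{i0},\dots,\xi_{i,p-1}\}$ be a set of rationals with $\xi_{i0}=0$ and $j\le\xi_{ij}\le j+1/16$. One can construct in polynomial time a model of size $O(p)$, with $p$ parameters and distinguished row sums $z_1,\dots,z_p$, such that:*

1. *If $pg_i\in\Xi_i$ for all $i$, then the model has a solution at $g$ with $z=pg$.*
2. *If all $f_l\ge-\delta$ for some $\delta\ge0$, then $|z_i-pg_i|\le\delta$ for all $i$, and $\sum_i\operatorname{dist}(z_i,\Xi_i)\le12p^3\delta$.*

**Proof** For each $j=0,\dots,p-2$, give $Z$ two columns, with *prices* $2j+1$ and $2j+9/8$. In row $i\le p$, choose the two capacities so that their sum is $\xi_{i,j+1}-\xi_{ij}$ and their price-weighted sum is $\xi_{i,j+1}^2-\xi_{ij}^2$. They are non-negative because $\xi_{ij}+\xi_{i,j+1}$ lies between the two prices.

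Let $C$ be the price-weighted sum of the column sums of $Z$. With $p$ further real unknowns $u_i'$, impose

$$u_i'=g_i,\qquad z_i=pg_i,\qquad C\le p^2\sum_ig_iu_i'.$$

Let $\psi_i(z)$ be the least cost of row $i$ when its sum is $z$. It is attained by taking $u_i=1$ and filling the columns in order of increasing price. Hence $\psi_i(\xi_{ij})=\xi_{ij}^2$, which proves the first claim.

On $[\xi_{ij},\xi_{i,j+1}]$, the slopes of $\psi_i$ lie between $2j+1$ and $2j+9/8$. Let $z$ be in this interval and put $h=\operatorname{dist}(z,\Xi_i)$, so that $h\le17/32$. If $z=\xi_{ij}+h$, then

$$\psi_i(z)-z^2\ge h(2j+1-2\xi_{ij}-h).$$

If $z=\xi_{i,j+1}-h$, then

$$\psi_i(z)-z^2\ge h(2\xi_{i,j+1}-2j-9/8-h).$$

Both right-hand sides are at least $h(7/8-h)\ge h/3$. Therefore

$$C\ge\sum_iz_i^2+\tfrac13\sum_i\operatorname{dist}(z_i,\Xi_i).$$

Suppose that all constraints hold up to $\delta$. Since $z_i$ and $pg_i$ lie in $[0,p]$, we obtain

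$$C\le\sum_i(pg_i)^2+(p^3+1)\delta\le\sum_iz_i^2+(2p^2+p^3+1)\delta\le\sum_iz_i^2+4p^3\delta .$$

The second claim follows. ∎

**Theorem 4**

1. *For every $p\ge2$ there is an ILP of size $O(p)$ whose optimal set has at least $p^p$ connected components.*
2. *Under ETH, none of emptiness, boundedness and connectedness of the optimal set can be decided in time $N^{o(N)}L^{O(1)}$.*

**Proof** 1. Apply Lemma 4 with $\xi_{ij}=j$, and Theorem 3 with $\delta=1/(52p^3)$. The set $pX$ contains $\{0,\dots,p-1\}^p$. Each of its points is within distance $13p^3\delta=1/4$ of this grid in the maximum norm. So distinct grid points lie in distinct components.

2. Take a Subset Sum instance with $r$ positive integer items of total $W$, and an integer target $B\in[1,W]$. Let $p=2^\beta$ be the least power of two with $p\beta>r$. Pad the instance with zeros to items $a_{il}$, where $1\le i\le p$ and $0\le l<\beta$. At least one item is zero. Apply Lemma 4 with

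$$\xi_{ij}=j+\frac1{16W}\sum_la_{il}\operatorname{bit}_l(j),$$

where $\operatorname{bit}_l(j)$ is the $l$th binary digit of $j$. Add an integer $K\in[0,p^2)$, written with $2\beta$ binary unknowns, and the equation

$$\sum_iz_i=K+\frac B{16W}. \tag{10}$$

Apply Theorem 3 with $\delta=1/(256p^3W)$.

A subset with sum $B$ is encoded by the bits of some integers $j_1,\dots,j_p$. The model is then solvable at the point $g_i=\xi_{ij_i}/p$, with $K=\sum_ij_i$. So this point belongs to $X$.

Conversely, let $g\in X$, and choose unknowns with all $f_l>-\delta$. Let $\xi_{ij_i}$ be nearest to $z_i$, and let $B'$ be the sum of the subset encoded by the $j_i$. Lemma 4 and (10) give

$$\Big|\sum_ij_i-K+\frac{B'-B}{16W}\Big|\le13p^3\delta<\frac1{16W}.$$

The expression inside the absolute value is a multiple of $1/(16W)$, so it is zero. Since $|B'-B|\le W$, this forces $B'=B$.

Thus $\mathcal S$ is empty for a negative instance. For a positive instance it is non-empty, and it is unbounded by (6). It is also disconnected. Toggling a zero item gives two points of $X$ with different values of some $j_i$, whereas throughout $X$ the number $pg_i$ stays within $1/16$ of $\Xi_i$.

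Finally, $N=\Theta(p)$ and $p\log p=O(r)$. An algorithm running in time $N^{o(N)}L^{O(1)}$ would therefore contradict ETH. ∎

The bound for boundedness also holds when $\mathcal S$ is known to be non-empty. In (9), replace $t\ge1$ by $t\ge0$, and add a variable $\omega=e^T\mu+t$ with the equation $[0,1]\omega=0$. If the new coefficient is positive, the origin is the only feasible point. If it is zero, the optimal points with $t>0$ are characterized as before. The optimal set is therefore the origin alone if $X=\emptyset$, and is unbounded otherwise.

### 4.2 Convexity and closedness

For the larger lower bounds, each of the $p$ parameters will store about $p\log p$ bits. We read these bits using the sawtooth map

$$\tau(q)=\operatorname{dist}(kq,2\mathbb Z),\qquad q\in[0,1],$$

where $k\ge3$ is an integer. This map is $k$-Lipschitz, and it maps each interval $[j/k,(j+1)/k]$ affinely onto $[0,1]$. The next lemma follows its iterates without any binary unknowns.

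**Lemma 5** *For every $D\ge1$ there is a model without parameters, of size $O(k+D)$, with real unknowns including $q_0,\dots,q_D$, and a linear function $C$ of its terms, such that the following holds for every $\gamma\in[0,1]$.*

1. *Some solution has $q_s=\tau^s(\gamma)$ for all $s$ and satisfies*
$$C-2\gamma q_0+\gamma^2\le0. \tag{11}$$
2. *Every solution satisfying (11) has $|q_s-\tau^s(\gamma)|\le(s+1)k^{s-D}$ for all $s$.*

*The model can be constructed in time polynomial in $k+D$.*

**Proof** Index the columns of $Z$ by $j=0,\dots,k-2$. Give column $j$ the price $4j+4$, and let $C$ be the price-weighted sum of the column sums.

For $0\le s<D$, put $\kappa_s=k^{-2(s+1)}$ and introduce two real unknowns $u_{s0},u_{s1}$. The row of $u_{s\rho}$ has capacity $1$ in the columns $j\equiv\rho\pmod2$. Denote its sum by $z_{s\rho}$. The constraints are

$$u_{s0}=\kappa_s(1-q_{s+1}),\qquad u_{s1}=\kappa_sq_{s+1},\qquad2(z_{s0}+z_{s1})=\kappa_s(kq_s-q_{s+1}). \tag{12}$$

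These constraints describe probability distributions. Let $Y_s$ be a random variable with values in $\{0,\dots,k\}$ that is odd with probability $q_{s+1}$. In column $j\equiv\rho$ of the row of $u_{s\rho}$, put

$$\kappa_s\Pr[Y_s>j,\ Y_s\equiv j \ (\mathrm{mod}\ 2)].$$

For an integer $Y\ge0$ of parity $\rho\in\{0,1\}$, we have

$$Y=\rho+\sum_j2,\qquad Y^2=\rho+\sum_j(4j+4),$$

where both sums run over $0\le j<Y$ with $j\equiv\rho$. Hence the last equation of (12) says that $\mathbb EY_s=kq_s$. The two rows contribute $\kappa_sc_s$ to $C$, where $c_s=\mathbb EY_s^2-q_{s+1}$.

Conversely, in any solution we may sort the entries of each row non-increasingly along its columns of capacity $1$. This preserves the constraints and does not increase $C$. Taking successive differences shows that the sorted rows arise from such random variables $Y_s$.

For the first claim, put $q_s=\tau^s(\gamma)$, and let $Y_s$ have mean $kq_s$ and be supported on two consecutive integers. It is odd with probability $\tau(q_s)=q_{s+1}$, and its variance is $q_{s+1}(1-q_{s+1})$. So $c_s=k^2q_s^2-q_{s+1}^2$. The sum defining $C$ telescopes to $\gamma^2-k^{-2D}q_D^2$, which gives (11).

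For the second claim, assume that the rows are sorted, and write $\lambda=\tau(q_s)$. For every integer $h$,

$$\mathbb E(Y_s-h)^2=c_s+q_{s+1}-k^2q_s^2+(kq_s-h)^2 .$$

The left-hand side is at least $q_{s+1}$ for even $h$, and at least $1-q_{s+1}$ for odd $h$. There is an even $h$ at distance $\lambda$ from $kq_s$ and an odd $h$ at distance $1-\lambda$. These two choices give

$$c_s-k^2q_s^2+q_{s+1}^2\ge\max\{q_{s+1}^2-\lambda^2,\ (1-q_{s+1})^2-(1-\lambda)^2\}\ge(q_{s+1}-\lambda)^2 .$$

Multiply by $\kappa_s$, sum over $s$, and use (11) and $q_D\le1$. We obtain

$$(q_0-\gamma)^2+\sum_{s=1}^Dk^{-2s}\big(q_s-\tau(q_{s-1})\big)^2\le k^{-2D}.$$

Thus $|q_0-\gamma|\le k^{-D}$ and $|q_s-\tau(q_{s-1})|\le k^{s-D}$. Since $\tau$ is $k$-Lipschitz, the claim follows by induction on $s$. ∎

For the rest of this section, let

$$p=2^\beta\ge4,\qquad k=5p,\qquad D=p+2 .$$

For $s\le p$, the error in Lemma 5 is at most $(p+1)/k^2<1/k$.

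Consider Boolean variables indexed by $(i,s,l)$, where $1\le i\le p$, $0\le s\le p$ and $0\le l<\beta$. An assignment $\chi$ is the same as an array of *digits* $j_{is}\in\{0,\dots,p-1\}$, with the variable $(i,s,l)$ taking the value $\operatorname{bit}_l(j_{is})$. Each $g\in[0,1]^p$ defines an assignment $\chi_g$ by

$$j_{is}=\min\{\lfloor p\,\tau^s(g_i)\rfloor,\ p-1\}.$$

In the other direction, each assignment $\chi$ has a *code* $g^\chi\in[0,1]^p$ satisfying

$$\tau^s(g_i^\chi)\in\Big[\frac{5j_{is}+2}k,\ \frac{5j_{is}+3}k\Big]\qquad(0\le s\le p). \tag{13}$$

To construct it, take the left endpoint for $s=p$ and pull it back through the affine branches of $\tau$ prescribed by (13). The coordinates of $g^\chi$ are multiples of $k^{-p-1}$.

**Lemma 6** *Let $\Phi$ be a non-empty 3-CNF formula in these variables with at most $p^2(\beta+1)$ clauses. In time polynomial in $p$, one can construct an ILP of size $\Theta(p)$ with optimal set (6), where $X$ is relatively open in $[0,1]^p$ and:*

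1. *$g\in X$ whenever $\chi_g$ violates $\Phi$;*
2. *$g^\chi\notin X$ whenever $\chi$ satisfies $\Phi$.*

**Proof** We build a model that chooses a clause and verifies that it is violated. A *selector* is a family of binary unknowns with sum $1$. All terms are bounded, so a constraint $f\ge0$ can be made conditional on $\sigma=1$ by writing $f+K(1-\sigma)\ge0$ with a sufficiently large constant $K$.

*Choosing a clause.* Repeat literals so that every clause has exactly three. Encode a literal by four binary fields, holding $i$, $s$, $l$ and the value that makes it true. A clause is then a word of $O(\beta)$ bits. Arrange the clauses, with repetitions if needed, in a $p\times p$ table having $\beta+1$ words in each entry. An entry $E_{ab}$ is an integer of $O(\beta^2)=O(p)$ bits.

Introduce a selector $(\rho_a)$ for a row of the table, a selector for a column, and a selector for a position within an entry. Introduce also binary unknowns for the bits of one entry and of one word, and impose the following conditional equations.

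- If column $b$ is selected, the integer written by the entry bits equals $\sum_aE_{ab}\rho_a$.
- If a position is selected, the integer written by the word bits equals the integer written by the entry bits in that position.

This part has size $O(p)$. The words that it allows are exactly the clauses of $\Phi$.

*Checking the clause.* Introduce real unknowns $u_i'$ with $u_i'=g_i$. For each of the three literals, introduce selectors for $i$, $s$ and $l$, each tied to the corresponding field of the word by one equation. For each literal, add also a copy of the model of Lemma 5 with its own columns, and an integer $j$ written with $\beta$ binary unknowns. Impose the following conditional constraints.

- If $i$ is selected, then $C-2g_iq_0+g_iu_i'\le0$.
- If $s$ is selected, then $j\le pq_s\le j+1$.
- If $l$ is selected, then $\operatorname{bit}_l(j)$ and the value field of the literal sum to $1$.

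The whole model has size $O(p)$.

If $\chi_g$ violates a clause, select that clause and use the solutions from Lemma 5(1), together with the digits of $\chi_g$. This shows $\varphi(g)\ge0$.

Now suppose that the model has a solution at a code $g^\chi$. For each literal, Lemma 5(2) and (13) place the selected $q_s$ strictly between $j_{is}/p$ and $(j_{is}+1)/p$. Hence $j=j_{is}$, and $\chi$ makes the literal false. So $\chi$ violates the selected clause. It follows that $\varphi(g^\chi)<0$ for every satisfying assignment $\chi$.

It remains to choose $\delta$. For a fixed code and fixed binary unknowns, the maximum of $\min_lf_l$ is the optimal value of a linear program. Its encoding length is bounded by a fixed polynomial in $p$, uniformly over all these choices. By the standard bound on optimal values [19], there is a number $\delta=2^{-p^{O(1)}}$, computable in advance, such that every negative value of this kind is at most $-\delta$. Apply Theorem 3 with this $\delta$. ∎

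We add *guards* to our formulas. These are the $2p$ unit clauses stating, for every $i$, that $(i,p,0)$ is true and $(i,p,1)$ is false. Let

$$\Gamma=\{g\in[0,1]^p:g_i\in k^{-p}\mathbb Z\text{ for some }i\}.$$

If $g_i\in k^{-p}\mathbb Z$, then $\tau^p(g_i)\in\{0,1\}$. The digit $j_{ip}$ of $\chi_g$ is then $0$ or $p-1$, and it violates a guard. Hence $\Gamma\subseteq X$ whenever $\Phi$ contains the guards.

**Theorem 5** *Under ETH, no algorithm running in time $N^{o(N^2)}L^{O(1)}$ distinguishes between the following two cases:*

- *the optimal set is a non-empty convex polyhedron;*
- *the optimal set is neither convex nor closed.*

*In particular, this lower bound holds for testing convexity, for testing closedness, and for testing whether the optimal set is a finite union of closed convex polyhedra.*

**Proof** Take a 3-CNF formula with $r$ variables and clauses in total. Let $p=2^\beta\ge4$ be least with $p^2\beta\ge r$. Identify the variables with distinct triples $(i,s,l)$ having $s<p$, and add the guards. Satisfiability is unchanged, and there are at most $p^2\beta+2p\le p^2(\beta+1)$ clauses. Apply Lemma 6.

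If the formula is unsatisfiable, then $X=[0,1]^p$. In this case

$$\mathcal S=\{(0,te,w,t):t\ge1,\ 0\le w\le te\}$$

is a non-empty convex polyhedron.

If the formula is satisfiable, then $X$ misses a point of the cube. It contains the boundary of the cube, which is part of $\Gamma$, so it is not convex. It is a non-empty, proper and relatively open subset of the connected cube, so it is not closed. Since the section $t=1$ of $\mathcal S$ is a copy of $X$, the set $\mathcal S$ is neither convex nor closed.

We have $N=\Theta(p)$ and $N^2\log N=O(r)$. An algorithm of the stated kind would solve 3-SAT in time $2^{o(r)}$. ∎

**Theorem 6** *For every power of two $p\ge4$ there is an ILP of size $O(p)$ whose optimal set has $(p-1)$st Betti number at least $p^{p^2}$.*

**Proof** Apply Lemma 6 to the guards alone. Consider the $p^{p^2}$ satisfying assignments with $j_{ip}=1$ for all $i$. Their codes lie outside $X$, and hence in the open cubes into which $\Gamma$ divides $[0,1]^p$.

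Two of these codes cannot lie in the same small cube. If they did, then for each $s<p$ the images of their corresponding coordinates under $\tau^s$ would differ by at most $k^{s-p}\le1/k$. By (13), all their digits would agree.

The boundary of each small cube is a $(p-1)$-cycle in $\Gamma\subseteq X$. The boundary of the cube containing $g^\chi$ has winding number $\pm1$ around $g^\chi$, and winding number $0$ around the other codes considered. These cycles are therefore linearly independent in the homology of $X$. Finally, $\mathcal S$ is homotopy equivalent to $X$. ∎

## 5 Approximating the optimal solution set

The programs constructed so far have scenarios without an optimum. We now show that the hull is just as hard to compute when no such scenarios occur.

**Theorem 7** *Under ETH, one cannot decide in time $N^{o(N)}L^{O(1)}$ whether the minimum of a given coordinate over $\mathcal S$ is zero. This holds even if every scenario has an optimal solution and $\mathcal S$ is compact. Consequently, the lower endpoints of the interval hull cannot be approximated within any multiplicative factor in this time.*

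**Proof** Take the Subset Sum model from the proof of Theorem 4. That proof shows that the model is solvable at some $g$ exactly when the instance is positive.

Form the system (7) with $\theta=\eta=0$. By (8) and the construction preceding it, the model is solvable at $g$ exactly when (7) is solvable for some $M\in\mathbf M$ with $Me=Rg$. Every solution $y$ satisfies $\|y\|_\infty\le1$.

Put $\varepsilon=1/(1+\max_{ij}|Q_{ij}|)$ and consider the ILP

$$\begin{aligned}\text{minimize }\ &d^T\mu+e^T(\nu^++\nu^-)\\ \text{subject to }\ &v=e+Q^T\mu,\quad\mathbf Mv+P^T\mu+\nu^+-\nu^-=Rw,\quad w=\mathbf g,\\ &\zeta=e^T\mu+e^T(\nu^++\nu^-),\quad e^T\mu\le\varepsilon,\quad\mu,\nu^\pm,v,w,\zeta\ge0 .\end{aligned}$$

The choice of $\varepsilon$ makes $v\ge0$ automatic. In a scenario $(M,g)$, the optimal $\nu^\pm$ are determined by $\mu$, and the program amounts to minimizing

$$F(\mu)=d^T\mu+\|Me-Rg+(P+QM^T)^T\mu\|_1$$

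over the fixed simplex $\{\mu\ge0:e^T\mu\le\varepsilon\}$. So every scenario has an optimum. The triples $(M,g,\mu)$ in which $\mu$ is a minimizer form a compact set, and $\mathcal S$ is a continuous image of this set.

An optimal point with $\zeta=0$ exists exactly when some scenario has $Me=Rg$ and $F\ge0$ on the simplex. If $Me=Rg$, then

$$F(\mu)=\max_{\|y\|_\infty\le1}\mu^T\big((P+QM^T)y+d\big).$$

By the minimax theorem, $F\ge0$ on the simplex exactly when (7) has a solution with $\|y\|_\infty\le1$. Thus the minimum of $\zeta$ over $\mathcal S$ is zero exactly for positive instances. The size of the ILP is $\Theta(p)$, and the bound follows as in Theorem 4. ∎

Theorems 4–7 remain true if the radius of each interval is at most a prescribed positive fraction of the absolute value of its center. All our programs have a fixed objective. Add variables $x'=e^Tx$ and $x''=1$, and for a large constant $K$ replace $\mathbf Ax=\mathbf b$ by

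$$(\mathbf A+Kee^T)x-Kex'+Kex''=\mathbf b+Ke .$$

This shifts the centers without changing the radii, and the new optimal set is an affine copy of the old one.

Verifying an inner approximation has the larger of our two complexities.

**Theorem 8** *Under ETH, one cannot decide in time $N^{o(N^2)}L^{O(1)}$ whether a given, possibly degenerate, box is contained in $\mathcal S$.*

**Proof** In the programs of Theorem 5, take the box given by $\mu=0$, $v=e$, $w\in[0,1]^p$, $t=1$ and zero slack variables. It is contained in $\mathcal S$ exactly when $X=[0,1]^p$, that is, when the formula is unsatisfiable. ∎

## 6 Conclusion

For interval linear programs with equations and non-negative variables, refining the decomposition by complementarity with dual signs and spanning trees gives an exact description of the optimal set. The description decides emptiness and boundedness and yields the interval hull in time $N^{O(N)}L^{O(1)}$. It decides convexity, closedness and box containment in time $N^{O(N^2)}L^{O(1)}$. Under ETH, the orders of both exponents are optimal. The same two orders give, unconditionally, the worst-case number of components and the worst-case sum of Betti numbers.

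Several questions remain. For deciding connectedness and polyhedrality, we have proved lower bounds but no matching upper bounds. We have not treated the inequality-constrained forms, to which the usual transformations do not carry optimal sets in general [8]. Our algorithms rely on quantifier elimination and have not been implemented. A practical method might instead search over the spanning trees of Theorem 1, using the existing polyhedral enclosures to discard most of them.
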